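\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}

\title{Instance-Optimal Empirical Revenue Maximization in Every Single-Parameter Auction Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one polynomial-time algorithm that learns a near-optimal auction in every single-parameter environment, and whose sample size is optimal for that particular environment, up to an absolute constant factor and an additive term of lower order in the accuracy. The environment may be fractional and need not be downward closed, and the values may follow arbitrary independent bounded distributions. The guarantee holds at every confidence level above $9/10$, and even against learners that are tailored to a small neighborhood of the true distribution. Previous bounds were nearly tight only for the hardest environments of a given class, and they can exceed ours by a polynomial factor. The analysis rests on a new way of rounding bids, with error quadratic in the reciprocal of the number of levels.
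\end{abstract}

\section{Introduction}

An auctioneer faces $n$ bidders, whose values are drawn independently from unknown distributions $F_1,\ldots,F_n$ on $[0,H]$. She must choose an outcome from a set $X\subseteq[0,1]^n$, the \emph{environment}, where the $i$th coordinate of an outcome is the amount that bidder $i$ receives. Let $k\in[1,n]$ bound the total amount $\sum_i x_i$ in every $x\in X$. Given $t$ samples from each $F_i$, she wants a truthful auction whose revenue from $F=F_1\times\cdots\times F_n$ is, with probability at least $1-\delta$, within an additive $\eps$ of the optimal revenue $\OPT(F)$.

Following \citet{CR}, \citet{MR} and \citet{DHP}, \citet{GN} proved that polynomially many samples and polynomial time suffice in tractable deterministic environments and in position environments. \citet{GW} extended this to arbitrary $X$. Later work lowered the polynomial. For $H=1$, \citet{GHZ} obtained $\tilde O(nk/\eps^2)$ for matroids. The best bounds that we know of for general environments are those of \citet{CHMY}:
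\[
O\Bigl(\frac{nk}{\eps^2}\log\frac{nk}{\eps\delta}\Bigr)\ \text{ for downward-closed $X$,}\qquad
O\Bigl(\frac{nk^2}{\eps^2}\log\frac{nk}{\eps}\log\frac{nk}{\eps\delta}\Bigr)\ \text{ for arbitrary $X$.}
\]
Each of these is matched, up to logarithmic factors, by a lower bound for \emph{some} environment in its class.

An auctioneer, however, has one particular environment, which may be far easier than the hardest one with the same $n$ and $k$. We ask whether a single efficient algorithm can do as well in each environment as the best learner designed for it.

\begin{definition}[Sample Complexity of an Environment]\label{def-complexity}
A \emph{learner} maps $t$ samples from each bidder's distribution to an auction. It may be randomized, computationally unbounded, and tailored to $X$. Given $\eps$ and $\delta$, it \emph{succeeds on $F$} if with probability at least $1-\delta$ its auction has revenue at least $\OPT(F)-\eps$.
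\begin{itemize}
\item $t^*_X$ is the least $t\ge1$ for which some learner succeeds on every product distribution.
\item A product distribution $F'$ is \emph{$t$-close} to $F$ if, for every $i$, the distribution functions of $F_i'$ and $F_i$ differ everywhere by at most $\sqrt{\ln(n/\delta)/t}$.
\item $t^*_X(F)$ is the least $t\ge1$ for which some learner, which may also be tailored to $F$, succeeds on every product distribution that is $t$-close to $F$.
\end{itemize}
\end{definition}

Clearly $t^*_X(F)\le t^*_X$. The radius in the definition is the precision with which $t$ samples determine the $n$ distribution functions.\footnote{Local benchmarks of this kind are customary in statistics; see, e.g., \citet{CL}. For distribution-dependent rates of a different kind in revenue maximization, see \citet{HKMV}.} Our main result competes with the smaller of the two benchmarks.

\begin{theorem}[See also Theorem~\ref{main}]\label{intro-main}
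There are an absolute constant $C$ and a deterministic polynomial-time algorithm such that the following holds for every environment $X$, every product distribution $F$ on $[0,H]^n$, every $0<\eps\le H$ and every $0<\delta\le1/10$. Given
\[
t\ \ge\ C\cdot\Bigl(t^*_X(F)+\Bigl(\frac{nkH}{\eps}\Bigr)^{3/2}\ln\frac{nkH}{\eps\delta}\Bigr)
\]
samples from each $F_i$, the algorithm outputs a description of a truthful auction whose revenue from $F$ exceeds $\OPT(F)-\eps$ with probability at least $1-\delta$.
\end{theorem}

The algorithm outputs one virtual valuation for each bidder, and uses nothing about $X$ except $k$. As in \citet{GN}, running the auction requires maximizing linear functions over $X$.

Every nontrivial environment has $t^*_X=\Omega(\eps^{-2})$, so the additive term is of lower order in $\eps$. For example, in every deterministic environment with at least two outcomes, the algorithm needs only $O(t^*_X)$ samples once $\eps\le H/(2nk)^4$ (Corollary~\ref{cor}). In this range, any sample bound for such an environment, proved for any learner, therefore holds for our algorithm up to an absolute constant.

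The gain over the known bounds can be polynomial. Let
\[
\Gamma(X)=\sup\Bigl\{\E\max_{x\in X}x\cdot\zeta\ \Bigm|\ \zeta_1,\ldots,\zeta_n\ge0\text{ independent, and }\E\zeta_i^2\le1\text{ for all $i$}\Bigr\}.
\]

\begin{theorem}[See also Theorem~\ref{downward}]\label{intro-downward}
In every downward-closed environment, for fixed $\delta$, the same algorithm succeeds with $O\bigl(\Gamma(X)^2H^2/\eps^2\bigr)+\tilde O\bigl((nkH/\eps)^{3/2}\bigr)$ samples.
\end{theorem}

One always has $\Gamma(X)^2\le nk$, and $\Gamma(X)^2$ can be much smaller. Suppose that the bidders form $\sqrt n$ groups of size $\sqrt n$, and all winners must belong to one group. Then our leading term is $nH^2/\eps^2$, whereas the bound of \citet{CHMY} is $\tilde O(n^{3/2}H^2/\eps^2)$. The improvement concerns small $\eps$: for large $\eps$, our additive term can exceed the earlier bounds.

\medskip

We now outline the proof, for $H=1$. Suppose that bids are rounded to $K$ levels. The revenue of an auction is multilinear in the $n$ marginals. Its sampling error is therefore a Gaussian term of order $1/\sqrt t$, plus a remainder of order about $nkK/t$. When the remainder is below $\eps$, empirical revenue maximization is governed by the width and the diameter of the Gaussian term over the near-optimal auctions. We show that the same two quantities constrain \emph{every} learner. Neither of them has to be computed, which is why no structure is required of $X$.

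The obstacle is the size of $K$. Rounding to a uniform grid, as in \citet{DHP} and \citet{GN}, takes $K\approx k/\eps$ levels. The remainder is then small only for $t\approx nk^2/\eps^2$, which is already the worst-case bound. We need far fewer levels, and must find them with far fewer than $\eps^{-2}$ samples, too few even to identify a near-optimal price for one buyer. The following lemma achieves this.

\begin{lemma}[See also Proposition~\ref{grid}]
From $\tilde O\bigl((nk/\eps)^{3/2}\bigr)$ samples one can efficiently compute $O\bigl(\sqrt{nk/\eps}\bigr)$ prices for each bidder such that, with high probability, rounding the bids down to these prices lowers the optimal revenue by at most $\eps/8$.
\end{lemma}

Several of our tools are borrowed. Restricting attention to near-optimal hypotheses is the localization method of learning theory \citep[e.g.,][]{BBM}. The linear term is the projection of \citet{Hoeffding}. Hellinger distance was applied to learning from product distributions by \citet{GHTZ}. Our hard instances are themselves empirical distributions, as in proofs of the no-free-lunch theorem \citep[see][]{SSBD}. For a known distribution, quadratic rounding error is an instance of polygonal approximation of convex curves \citep{Dudley}, and the correlation between the estimation errors of nearby prices was exploited by \citet{HMR}. The new parts are the sample-based rounding for arbitrary distributions and its use to match the upper and lower bounds in every environment.

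\subsection{Structure}

Section~\ref{model} fixes the model. Section~\ref{rounding} constructs the rounding. Section~\ref{upper} presents the algorithm and bounds its sample size, and Section~\ref{lower} proves the matching bound for arbitrary learners and deduces Theorem~\ref{intro-main}. Section~\ref{explicit} proves Theorem~\ref{intro-downward}. The proofs of four auxiliary statements are in Appendix~\ref{proofs}.

\section{Model, Definitions, and Background}\label{model}

By scaling, we take $H=1$. Throughout, $0<\eps\le1$, $0<\delta\le1/10$, and $\ell=\ln(1/\delta)$. The letter $C$ denotes absolute constants that may differ between occurrences. Running times count arithmetic operations.

\subsection{Auctions}

The environment $X$ is nonempty and compact. Auctions may be randomized, and are dominant-strategy truthful and individually rational on all of $[0,1]^n$. An auction is thus a measurable rule $x(v)$, with values in the convex hull of $X$, such that $x_i$ is nondecreasing in $v_i$. Bidder $i$ pays $v_ix_i(v)-\int_0^{v_i}x_i(b,v_{-i})\,db$, which is the most that these constraints permit. The auctions that our algorithm outputs are deterministic.

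The total payment in an auction $A$ is $r^A(v)\in[0,k]$. We write $\Rev^A(F)=\E_Fr^A$ and $\OPT(F)=\sup_A\Rev^A(F)$. A mixture of auctions is an auction. Translating $X$ does not affect payments, so we assume that for each $i$ there is an outcome $x^{(i)}\in X$ with $x^{(i)}_i=0$.

\subsection{Rounding}

\begin{definition}[Grid; Coarse Auction]
A \emph{grid} of size $K$ is a tuple $\Pi=(\Pi_1,\ldots,\Pi_n)$ of subsets of $[0,1]$, each containing $0$ and having at most $K$ elements. The \emph{rounding} $\lfloor v\rfloor$ of a profile $v$ replaces each $v_i$ by the largest element of $\Pi_i$ that does not exceed it. An auction is \emph{$\Pi$-coarse} if its allocation, and hence its payments, depend only on $\lfloor v\rfloor$.
\end{definition}

\subsection{Optimal Auctions}

For a distribution $G$ on $[0,1]$, let $q_G(p)=G([p,1])$. The monopoly profit at cost $c\in\mathbb R$ is
\[
\pi_G(c)=\max\Bigl\{0,\ \sup_{p\in[0,1]}(p-c)\,q_G(p)\Bigr\}.
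\]
Let $W(z)=\max_{x\in X}x\cdot z$. As in \citet{GN}, the \emph{Myersonian auction} given by nondecreasing functions $\phi_1,\ldots,\phi_n$ chooses the lexicographically first $x\in X$ that maximizes $\sum_ix_i\phi_i(v_i)$. We use the classical theory in the following form, which the appendix verifies under our conventions.

\begin{theorem}[\citealp{Myerson,Elkind}]\label{myerson}\leavevmode
\begin{enumerate}
\item[(a)] For each $G$ there is a law $\mu_G$ on $(-\infty,1]$, that of the ironed virtual value, with nonnegative mean and with $\E_{z\sim\mu_G}(z-c)_+=\pi_G(c)$ for all $c$. For every product distribution $F$, we have $\OPT(F)=\E W(z)$, where $z_i\sim\mu_{F_i}$ independently.
\item[(b)] If each $F_i$ has finite support containing $0$, then some Myersonian auction is optimal for $F$. Each $\phi_i$ is a right-continuous step function that jumps only at points of $\supp F_i$, and is computable from $F_i$ alone in polynomial time.
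\end{enumerate}
\end{theorem}

For fixed $z_{-i}$, the function $c\mapsto W(c,z_{-i})$ is convex, nondecreasing, $1$-Lipschitz, and bounded below by $x^{(i)}\cdot z$. So there is a measure $m_i$ on $(-\infty,1)$, depending on $z_{-i}$ and of mass at most $1$, such that
\begin{equation}\label{thresholds}
W(c,z_{-i})=W(-\infty,z_{-i})+\int(c-\tau)_+\,dm_i(\tau)\qquad\text{for all }c\le1.
\end{equation}

\begin{lemma}\label{compare}
If $\eta\ge0$ and $\pi_{F_i}(c)\le\pi_{F'_i}(c)+\eta\,(2-c)$ for all $i$ and all $c\le1$, then $\OPT(F)\le\OPT(F')+2nk\eta$.
\end{lemma}

\begin{proof}
In $\E W(z)$, replace $\mu_{F_i}$ by $\mu_{F_i'}$ for one bidder at a time. By \eqref{thresholds}, given $z_{-i}$, the $i$th replacement loses at most
\[
\eta\int(2-\tau)\,dm_i(\tau)\le\eta\bigl(1+W(1,z_{-i})-W(-\infty,z_{-i})\bigr)\le\eta\bigl(1+k-x^{(i)}\cdot z\bigr).
\]
Every $z_j$ has nonnegative mean, so the expected loss is at most $\eta(1+k)\le2k\eta$.
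\end{proof}

\section{Rounding to Few Prices}\label{rounding}

By Lemma~\ref{compare}, it suffices to find for each bidder a short list that contains a near-optimal monopoly price for every cost. Fix one bidder and $\gamma\in(0,1]$ with $1/\gamma$ an integer. Let $S$ be the set of her sampled values, and $\hat G$ their empirical distribution. For any distribution $G$, define
\[
u_G(p,\lambda)=\bigl(1-\lambda(2-p)\bigr)\,q_G(p).
\]
For $c\le1$ and $\lambda=1/(2-c)\in(0,1]$, this is the normalized profit $\lambda(p-c)q_G(p)$. Put $y(p)=(2-p)q_{\hat G}(p)\in[0,2]$, so that $u_{\hat G}(p,\lambda)=q_{\hat G}(p)-\lambda y(p)$.

We discretize both $y$ and $\lambda$ in steps of $\gamma$. Choosing a price for each pair of steps would give about $\gamma^{-2}$ prices, but only the pairs near a monotone staircase turn out to matter.

\begin{definition}[Price List]\label{list}
The \emph{price list} of $\hat G$ is constructed as follows.
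\begin{enumerate}
\item Partition $S$ into \emph{bins} according to the integer part of $y(p)/\gamma$.
\item For $j=-2,\ldots,1/\gamma+3$, let $p_j$ maximize $u_{\hat G}(\cdot,j\gamma)$ over $S$, and let $y_j=y(p_j)$.
\item For $j=0,\ldots,1/\gamma$ and every bin that contains some $p$ with $y_{j+3}-2\gamma\le y(p)\le y_{j-2}+2\gamma$, add to the list a maximizer of $u_{\hat G}(\cdot,j\gamma)$ over that bin.
\item Add $0$ to the list.
\end{enumerate}
\end{definition}

Say that $\hat G$ is \emph{$\gamma$-accurate} for $G$ if $|G(I)-\hat G(I)|\le\gamma\hat G(I)+\gamma^2$ for every interval $I$.

\begin{lemma}\label{staircase}
The price list has at most $23/\gamma$ elements. If $\hat G$ is $\gamma$-accurate for $G$, and $G'$ is $G$ rounded down to the list, then $\pi_G(c)\le\pi_{G'}(c)+5\gamma^2(2-c)$ for all $c\le1$.
\end{lemma}

\begin{proof}
Since $p_j$ maximizes $q_{\hat G}-j\gamma y$, the sequence $y_j\in[0,2]$ is nonincreasing. Index $j$ contributes at most $(y_{j-2}-y_{j+3})/\gamma+6$ prices. The differences telescope, so the list has at most $10/\gamma+6(1/\gamma+1)+1\le23/\gamma$ elements.

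Fix $c\le1$, and let $\lambda=1/(2-c)$ and $j=\lfloor\lambda/\gamma\rfloor$. Abbreviate $u=u_G(\cdot,\lambda)$ and $\hat u=u_{\hat G}(\cdot,\lambda)$. For $p<p'$,
\begin{align}
u(p)-u(p')&=\bigl(1-\lambda(2-p)\bigr)G([p,p'))-\lambda(p'-p)\,q_G(p'),\label{udiff}\\
y(p)-y(p')&\ge\hat G([p,p'))+(p'-p)\,q_{\hat G}(p').\notag
\end{align}
Identity \eqref{udiff} also holds for $\hat u$ and $\hat G$, and $|1-\lambda(2-p)|\le1$. Accuracy therefore gives, for all $p$ and $p'$,
\begin{equation}\label{local}
\bigl|\bigl(u(p)-u(p')\bigr)-\bigl(\hat u(p)-\hat u(p')\bigr)\bigr|\le\gamma\,|y(p)-y(p')|+2\gamma^2.
\end{equation}

Let $p^*$ maximize $u$ over $S$. We first show that index $j$ selects the bin of $p^*$. If $d=y(p^*)-y_{j-2}$ is positive, then the choice of $p_{j-2}$ gives
\[
\hat u(p_{j-2})-\hat u(p^*)\ge\bigl(\lambda-(j-2)\gamma\bigr)d\ge2\gamma d.
\]
As $u(p_{j-2})\le u(p^*)$, inequality \eqref{local} yields $2\gamma d\le\gamma d+2\gamma^2$, so $d\le2\gamma$. Likewise, if $d=y_{j+3}-y(p^*)$ is positive, then $\hat u(p_{j+3})-\hat u(p^*)\ge((j+3)\gamma-\lambda)d\ge2\gamma d$, and again $d\le2\gamma$.

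Let $p$ be the price that index $j$ adds from this bin. Since $|y(p)-y(p^*)|\le\gamma$ and $|\lambda-j\gamma|\le\gamma$, we have $\hat u(p^*)\le\hat u(p)+\gamma^2$. By \eqref{local},
\[
u(p^*)\le u(p)+4\gamma^2\le\lambda\pi_{G'}(c)+4\gamma^2,
\]
where the last step uses $q_{G'}(p)=q_G(p)$.

Finally, consider a price $b\notin S$. If no sample exceeds $b$, then $u(b)\le q_G(b)\le\gamma^2$. Otherwise, let $b'$ be the next sample above $b$. Then $G([b,b'))\le\gamma^2$, and \eqref{udiff} gives $u(b)\le u(b')+\gamma^2$. Altogether, $\lambda\pi_G(c)\le\lambda\pi_{G'}(c)+5\gamma^2$.
\end{proof}

\begin{lemma}\label{accuracy}
For $0<\beta\le1/2$, the empirical distribution of at least $C\gamma^{-3}\ln(1/(\gamma\beta))$ samples from $G$ is $\gamma$-accurate for $G$ with probability at least $1-\beta$.
\end{lemma}

From now on we fix
\begin{equation}\label{parameters}
\frac1\gamma=\Bigl\lceil\sqrt{100nk/\eps}\,\Bigr\rceil,\qquad K=\frac{23}{\gamma},\qquad t_0=\Bigl\lceil C_0\Bigl(\frac{nk}{\eps}\Bigr)^{3/2}\ln\frac{nk}{\eps\delta}\Bigr\rceil,
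\end{equation}
where $C_0\ge100$ is a sufficiently large absolute constant. In particular, $t_0\ge100nk\ell/\eps$.

\begin{proposition}\label{grid}
The price lists computed from at least $t_0$ samples from each $F_i$ form a grid $\Pi$ of size $K$. With probability at least $1-\delta/4$, some $\Pi$-coarse auction has revenue at least $\OPT(F)-\eps/8$ from $F$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{accuracy} to every bidder with $\beta=\delta/(4n)$, and let $D$ be the law of $\lfloor v\rfloor$ for $v\sim F$. When all $n$ empirical distributions are accurate, Lemmas~\ref{staircase} and~\ref{compare} give $\OPT(D)\ge\OPT(F)-10nk\gamma^2\ge\OPT(F)-\eps/10$. Mix each $D_i$ with an atom of weight $\eta$ at $0$, and take the auction of Theorem~\ref{myerson}(b) for the result. It is $\Pi$-coarse, and its revenue from $D$, and hence from $F$, is at least $\OPT(D)-2nk\eta$. Take $\eta$ small.
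\end{proof}

\section{Uniform Convergence over the Near-Optimal Auctions}\label{upper}

\begin{definition}[The Algorithm]\label{algorithm}\leavevmode
\begin{enumerate}
\item From the first half of each bidder's samples, compute her price list $\Pi_i$.
\item Round the second half of her samples down to $\Pi_i$, and append one sample equal to $0$.
\item Output the Myersonian auction of Theorem~\ref{myerson}(b) for the product of the resulting empirical distributions.
\end{enumerate}
\end{definition}

The algorithm is deterministic, runs in time $\poly(n,t,1/\eps)$, and outputs a $\Pi$-coarse auction. At any bid profile, the allocation and payments can be computed by at most $nK+1$ linear maximizations over $X$.

For the analysis, fix $F$ and an arbitrary grid $\Pi$ of size $K$. Let $D$ be the law of $\lfloor v\rfloor$, and let $\Omega=\prod_i\supp D_i$. For a function $r$ and a distribution $D'$ on $\Omega$, write $r(D')=\E_{D'}r$. With every auction $A$, coarse or not, we associate the function
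\[
\bar r^A(a)=\E_F\bigl[r^A(v)\bigm|\lfloor v\rfloor=a\bigr]\qquad(a\in\Omega).
\]
These functions take values in $[0,k]$ and form a convex set $\cR$. If $A$ is $\Pi$-coarse, then $\bar r^A=r^A$ on $\Omega$. Let
\[
\Delta(r)=\OPT(F)-r(D),\qquad\cN=\{r\in\cR\mid\Delta(r)\le\eps\}.
\]
Thus $\Delta(\bar r^A)$ is the revenue that $A$ loses on $F$.

\begin{definition}[Width and Diameter]
For $r:\Omega\to\mathbb R$, let $r_i(b)=\E_D[r(a)\mid a_i=b]-r(D)$. Define
\[
\langle r,r'\rangle=\sum_i\E_{D_i}[r_ir'_i],\qquad\|r\|^2=\langle r,r\rangle,\qquad Z(r)=\sum_i\sum_{b\in\supp D_i}\sqrt{D_i(b)}\,g_{i,b}\,r_i(b),
\]
where the $g_{i,b}$ are independent standard Gaussians. The \emph{width} and the \emph{diameter} of $(F,\Pi)$ are
\[
w=\E\sup_{r\in\cN}Z(r)\qquad\text{and}\qquad\sigma=\sup_{r,r'\in\cN}\|r-r'\|.
\]
\end{definition}

The process $Z$ is linear in $r$, and $Z(r)$ has variance $\|r\|^2$. For any fixed $r^\circ\in\cN$, the variable $M=\sup_{r\in\cN}Z(r-r^\circ)$ has mean $w$. Gaussian concentration \citep[Theorem~5.8]{BLM} gives, for $\xi>0$,
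\begin{equation}\label{concentration}
\PP(M>w+\xi\sigma)\le e^{-\xi^2/2},\qquad\PP(M<w-\xi\sigma)\le e^{-\xi^2/2}.
\end{equation}

The next two lemmas show that $Z$ describes the sampling error of all auctions at once.

\begin{lemma}\label{linear}
Let $D'$ be a product distribution on $\Omega$, and let $h^2=\sum_{i,b}\bigl(\sqrt{D_i'(b)}-\sqrt{D_i(b)}\bigr)^2$. For every $r:\Omega\to[0,k]$,
\[
\Bigl|r(D')-r(D)-\sum_i\E_{D_i'}r_i\Bigr|\le3kh^2.
\]
\end{lemma}

\begin{lemma}\label{gaussian}
Let $s\ge t_0$, let $a^1,\ldots,a^s$ be independent samples from $D$, and let $\hat D$ be the product of their empirical marginals. Put $L(r)=\sum_{j=1}^s\sum_ir_i(a_i^j)$. The samples can be coupled with $Z$ so that each of the following holds with probability at least $1-\delta/100$, simultaneously for all $r:\Omega\to[0,k]$.
\begin{enumerate}
\item[(a)] $|r(\hat D)-r(D)-L(r)/s|\le\eps/100$.
\item[(b)] $|L(r)-\sqrt s\,Z(r)|\le\eps s/100$.
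\end{enumerate}
\end{lemma}

When both parts hold, all $r,r'\in\cR$ satisfy
\begin{equation}\label{expansion}
\Bigl|(r-r')(\hat D)-\bigl(\Delta(r')-\Delta(r)\bigr)-\frac{Z(r-r')}{\sqrt s}\Bigr|\le\frac{\eps}{25}.
\end{equation}

\begin{proposition}\label{sufficient}
Suppose that some $\Pi$-coarse auction loses at most $\eps/8$ on $F$. If Steps 2 and~3 of the algorithm use $s\ge t_0+C(w^2+\sigma^2\ell)/\eps^2$ samples, then with probability at least $1-\delta/2$ the output loses less than $\eps$ on $F$.
\end{proposition}

\begin{proof}
Let $r^\circ,\hat r\in\cR$ correspond to the given coarse auction and to the output. Appending the zeros changes the product distribution by at most $n/s$ in total variation. Since both auctions are coarse, the optimality of the output gives
\begin{equation}\label{erm}
(\hat r-r^\circ)(\hat D)\ge-2nk/s\ge-\eps/50.
\end{equation}
By \eqref{concentration} and Lemma~\ref{gaussian}, with probability at least $1-\delta/2$ we have both \eqref{expansion} and
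\[
M\le w+\sigma\sqrt{2\ln(4/\delta)}\le\eps\sqrt s/2.
\]
Suppose that nonetheless $\Delta(\hat r)\ge\eps$. Then some $r$ on the segment from $r^\circ$ to $\hat r$ has $\Delta(r)=\eps$, and so lies in $\cN$. By \eqref{erm}, $(r-r^\circ)(\hat D)\ge-\eps/50$. By \eqref{expansion}, $(r-r^\circ)(\hat D)\le-7\eps/8+\eps/2+\eps/25<-\eps/4$. This is a contradiction.
\end{proof}

\section{Matching Lower Bounds for Arbitrary Learners}\label{lower}

We keep the notation of Section~\ref{upper}. For a product distribution $D'$ on $\Omega$, let $F[D']$ be the distribution obtained by drawing $a\sim D'$ and then drawing $v\sim F$ conditioned on $\lfloor v\rfloor=a$. This is a product distribution, and for every auction $A$,
\[
\Rev^A(F[D'])=\bar r^A(D').
\]
Between consecutive points of $\Pi_i$, the difference between the distribution functions of $F[D']_i$ and $F_i$ is monotone. Hence $F[D']$ is $t$-close to $F$ whenever $D'$ is $t$-close to $D$.

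In the next two lemmas, we assume that $t\ge t_0$ and that some learner with $t$ samples succeeds on every product distribution that is $t$-close to $F$.

\begin{lemma}\label{diameter}
$\sigma^2\ell\le1000\,\eps^2t$.
\end{lemma}

\begin{proof}
Otherwise there are $r,r'\in\cN$ such that $f=r-r'$ has $\|f\|^2>1000\eps^2t/\ell$. Put $\alpha=5\eps/\|f\|^2$ and $D_i^\pm(b)=D_i(b)\bigl(1\pm\alpha f_i(b)\bigr)$. Since $|f_i|\le2k$ and $t\ge k\ell/\eps$,
\[
|\alpha f_i|\le\frac1{100}\qquad\text{and}\qquad\alpha^2\|f\|^2\le\frac{\ell}{40t}.
\]
So $D^\pm$ are product distributions. Each marginal moves by at most $\alpha\|f\|$ in total variation, so $F[D^\pm]$ are $t$-close to $F$.

Lemma~\ref{linear} applies with $h^2\le\alpha^2\|f\|^2$. It shows that every $\rho\in\cR$ satisfies $|\rho(D^\pm)-\rho(D)\mp\alpha\langle\rho,f\rangle|\le\eps/10$. Therefore
\begin{align*}
\rho(D^+)+\rho(D^-)&\le2\OPT(F)+\eps/5\qquad\text{for every }\rho\in\cR,\\
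r(D^+)+r'(D^-)&\ge2\OPT(F)-2\eps+\alpha\|f\|^2-\eps/5.
\end{align*}
The two right-hand sides differ by more than $2\eps$. Thus no auction is within $\eps$ of the optimum for both $F[D^+]$ and $F[D^-]$. The learner then yields a test between these two distributions whose error probabilities sum to at most $2\delta$.

On the other hand, the Kullback--Leibler divergence between the two laws of the samples is at most
\[
t\sum_i\E_{D_i}\frac{(2\alpha f_i)^2}{1-\alpha f_i}\le8t\alpha^2\|f\|^2\le\ell/5.
\]
By the Bretagnolle--Huber inequality \citep[see][Chapter~2]{Tsybakov}, the error probabilities of every test sum to at least $\frac12e^{-\ell/5}=\frac12\delta^{1/5}$. This exceeds $2\delta$ for $\delta\le1/10$.
\end{proof}

To bound the width, we let the true distribution be given by a random sample much larger than the learner's. Some auction then profits from fluctuations that the learner never sees.

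\begin{lemma}\label{width}
$w\le1500\,\eps\sqrt t$.
\end{lemma}

\begin{proof}
Suppose not, and let $s=\lceil(w/(5\eps))^2\rceil$. Lemma~\ref{diameter} and $\ell\ge2$ give $\sigma\le23\eps\sqrt t$. Hence
\begin{equation}\label{scales}
\sqrt{t/s}\le\frac1{300},\qquad4\eps\le\frac{w}{\sqrt s}\le5\eps,\qquad\frac{\sigma}{\sqrt s}\le\frac{23\eps}{300}.
\end{equation}
Draw $s$ points independently from each $D_i$, and let $\hat D$ be the product of their empirical distributions. Run the learner on $t$ samples from $F[\hat D]$, and let $\hat r\in\cR$ correspond to its output.

Each of the learner's samples for bidder $i$ is generated from a uniformly chosen one of that bidder's $s$ points. The choices are independent of the points, and $\hat D$ does not depend on their order. We may therefore relabel each bidder's points so that only the first $t$ are ever chosen. Then $\hat r$ is independent of the last $s-t$ points of all bidders.

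Apply Lemma~\ref{gaussian}(b) separately to the first $t$ and to the last $s-t$ points. This gives independent copies $Z'$ and $Z''$ of the Gaussian process, with $Z''$ independent of $\hat r$. The process $Z=(\sqrt t\,Z'+\sqrt{s-t}\,Z'')/\sqrt s$ is another copy. Applying Lemma~\ref{gaussian}(a) to all $s$ points, we see that \eqref{expansion} holds for this $Z$ with probability at least $1-3\delta/100$.

Fix $r^\circ\in\cR$ with $\Delta(r^\circ)\le\eps/2$, and let $M$ and $M'$ be the suprema of $Z(r-r^\circ)$ and $Z'(r-r^\circ)$ over $r\in\cN$. Put $\kappa=\max\{1,2\Delta(\hat r)/\eps\}$. By convexity, $r^\circ+(\hat r-r^\circ)/\kappa\in\cN$, and so
\[
Z'(\hat r-r^\circ)\le\kappa M'\qquad\text{and}\qquad\|\hat r-r^\circ\|\le\kappa\sigma.
\]
With probability at least $0.9$, inequality \eqref{expansion} and all of the following hold.
\begin{itemize}
\item $M'\le w+3\sigma$ and $M\ge w-3\sigma$. By \eqref{concentration}, each fails with probability below $0.02$.
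\item $Z''(\hat r-r^\circ)\le3\kappa\sigma$. Given $\hat r$, the left-hand side is a centered Gaussian with standard deviation at most $\kappa\sigma$, so this fails with probability below $0.01$.
\item $\hat D$ is $t$-close to $D$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart}, this fails with probability at most $2n\exp(-2(s/t)\ln(n/\delta))<0.01$.
\end{itemize}
On this event, \eqref{scales} gives
\[
\frac{Z(\hat r-r^\circ)}{\sqrt s}\le\kappa\Bigl(\sqrt{\frac ts}\cdot\frac{w}{\sqrt s}+\frac{6\sigma}{\sqrt s}\Bigr)\le\frac{\kappa\eps}2\le\Delta(\hat r)+\frac\eps2.
\]
By \eqref{expansion}, the learner therefore achieves $(\hat r-r^\circ)(\hat D)\le\eps+\eps/25$. Again by \eqref{expansion},
\[
\sup_{r\in\cN}(r-r^\circ)(\hat D)\ge-\eps+\frac{w-3\sigma}{\sqrt s}-\frac{\eps}{25}>2.7\eps.
\]
So with probability at least $0.9$, the distribution $F[\hat D]$ is $t$-close to $F$ and the learner loses more than $\eps$ on it. But on each $t$-close distribution the learner fails with probability at most $\delta\le0.1$, a contradiction.
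\end{proof}

\begin{theorem}[Detailed version of Theorem~\ref{intro-main}]\label{main}
For every environment $X$ and product distribution $F$, given at least $C\,(t^*_X(F)+t_0)$ samples from each $F_i$, the algorithm of Definition~\ref{algorithm} outputs an auction whose revenue from $F$ exceeds $\OPT(F)-\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $t=\max\{t^*_X(F),t_0\}$. Increasing the sample size shrinks the neighborhood in Definition~\ref{def-complexity}, and surplus samples can be ignored. So the assumption of Lemmas~\ref{diameter} and~\ref{width} holds, and they give $w^2+\sigma^2\ell\le C\eps^2t$ for \emph{every} grid of size $K$.

Condition on the first half of the algorithm's samples. With probability at least $1-\delta/4$, its grid satisfies the conclusion of Proposition~\ref{grid}. Proposition~\ref{sufficient} then applies to the independent second half.
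\end{proof}

\begin{remark}
The same results characterize the sample complexity of every environment:
\[
t^*_X+t_0=\Theta\Bigl(\sup_{F,\Pi}\frac{w^2+\sigma^2\ln(1/\delta)}{\eps^2}+t_0\Bigr),
\]
where $\Pi$ ranges over the grids of size $K$ and the implied constants are absolute.
\end{remark}

\begin{corollary}\label{cor}
Suppose that some bidder receives $0$ in one outcome of $X$ and $1$ in another.\footnote{This holds in every deterministic environment with at least two outcomes. After a translation and a rescaling, it holds in every environment with at least two outcomes.} If $\eps\le(2nk)^{-4}$, then the algorithm succeeds on every $F$ with $C\,t^*_X$ samples.
\end{corollary}

\begin{proof}
For such $\eps$ we have $t_0\le C\ell/\eps^2$, so it suffices to show that $t^*_X\ge\ell/(C\eps^2)$. This is the usual two-point bound for one buyer \citep[cf.][]{HMR}. Give all other bidders value $0$. Give this bidder value $1$ with probability $q=\frac12\pm3\eps$, and value $\frac12$ otherwise. An auction that allocates $\theta$ to her at value $\frac12$ earns at most $\theta/2+(1-\theta)q$, whereas the optimum is $\max\{\frac12,q\}$. Its two losses thus sum to at least $3\eps$, and a successful learner distinguishes the two cases. Their divergence is $O(\eps^2)$ per sample, so the Bretagnolle--Huber inequality gives the bound.
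\end{proof}

\section{Explicit Bounds for Downward-Closed Environments}\label{explicit}

To obtain explicit bounds, we need not examine the learned auction at all. It suffices to bound the amount by which the empirical optimum overestimates the true one. Let $\hat F$ be the product of the empirical distributions of $s$ unrounded samples from each $F_i$.

\begin{lemma}\label{optimism}
In any environment, if $s\ge t_0$ and $\E\OPT(\hat F)\le\OPT(F)+\eps$, then $w,\sigma\le40\eps\sqrt s$ for every grid of size $K$.
\end{lemma}

\begin{proof}
Let $\hat D$ be the rounding of $\hat F$. Fix $r^\circ\in\cR$ with $\Delta(r^\circ)\le\eps/2$, and put $Q=\sup_{r\in\cR}(r-r^\circ)(\hat D)\ge0$. By multilinearity and independence across bidders, $\bar r^A(\hat D)$ is the expectation of $\Rev^A(\hat F)$ given the rounded samples, and $\E r^\circ(\hat D)=r^\circ(D)$. Hence $\E Q\le3\eps/2$, and $Q\le6\eps$ with probability at least $3/4$.

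By \eqref{expansion}, it follows that $\PP(M\le8\eps\sqrt s)\ge0.7$. For each $r\in\cN$, the centered Gaussian $Z(r-r^\circ)$ is at most $M$, so $\|r-r^\circ\|\le16\eps\sqrt s$. Thus $\sigma\le32\eps\sqrt s$. Finally, \eqref{concentration} gives $\PP(M<w-\sigma)\le e^{-1/2}<0.7$, so $w\le8\eps\sqrt s+\sigma$.
\end{proof}

Call $X$ \emph{downward closed} if setting any coordinate of an outcome to zero gives an outcome.

\begin{lemma}\label{bias}
If $X$ is downward closed, then $\E\OPT(\hat F)\le\OPT(F)+2\Gamma(X)/\sqrt s$.
\end{lemma}

\begin{proof}
Write $\pi_i=\pi_{F_i}$ and $\bar\pi_i=\E\pi_{\hat F_i}$. We first show that for $c\in[0,1]$,
\begin{equation}\label{onebidder}
\pi_i(c)\le\bar\pi_i(c)\le\pi_i(c)+2\sqrt{\pi_i(c)/s}.
\end{equation}
The first inequality is Jensen's. The second is trivial if $\pi=\pi_i(c)$ is zero. Otherwise, write $q_{\hat F_i}(p)=U(q_{F_i}(p))$, where $U$ is the empirical distribution function of $s$ uniform samples. Since $p-c\le\min\{1,\pi/q_{F_i}(p)\}$ for every price $p$,
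\[
\pi_{\hat F_i}(c)\le\pi\sup_{\pi\le q\le1}U(q)/q.
\]
The process $U(q)/q$ is a reverse martingale with mean $1$, whose variance at $q=\pi$ is at most $1/(\pi s)$. Doob's $L^2$ inequality now gives \eqref{onebidder}.

By Theorem~\ref{myerson}(a), $\E\OPT(\hat F)=\E W(z)$ for independent $z_i$ with the averaged laws $\bar\mu_i=\E\mu_{\hat F_i}$. For $\theta\in[0,1]$, let $\Phi(\theta)=\E W(z)$ for independent $z_i\sim(1-\theta)\mu_{F_i}+\theta\bar\mu_i$. Fix $\theta$, and put $P_i(c)=\E(z_i-c)_+$, so that $P_i\ge\pi_i$ on $[0,1]$. By downward closure, the measures $m_i$ in \eqref{thresholds} are supported on $[0,1)$. Differentiating the polynomial $\Phi$, we obtain
\begin{equation}\label{derivative}
\Phi'(\theta)=\sum_i\E\int(\bar\pi_i-\pi_i)\,dm_i\le\frac2{\sqrt s}\sum_i\E\int\sqrt{P_i}\,dm_i.
\end{equation}

Let $\psi_i=1/(2\sqrt{P_i})$ where $P_i>0$, and $\psi_i=0$ elsewhere. Define $\zeta_i=\int_0^{(z_i)_+}\psi_i(c)\,dc$. Since $P_i'(c)=-\PP(z_i>c)$ almost everywhere,
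\[
\int_\tau^1\psi_i(c)\,\PP(z_i>c)\,dc=\sqrt{P_i(\tau)}\qquad\text{for }\tau\in[0,1].
\]
By Fubini's theorem, this identity gives
\[
\E\bigl[\zeta_i\mathbf 1\{z_i>\tau\}\bigr]\ge\sqrt{P_i(\tau)}\qquad\text{and}\qquad\E\zeta_i^2=2\int_0^1\psi_i(\tau)\sqrt{P_i(\tau)}\,d\tau\le1.
\]
Let $x(z)\in X$ attain $W(z)$. The left derivative of $W$ in $z_i$ equals $m_i([0,z_i))$ and is at most $x_i(z)$. So the last sum in \eqref{derivative} is at most $\E[x(z)\cdot\zeta]\le\Gamma(X)$. Integrating over $\theta$ completes the proof.
\end{proof}

\begin{theorem}[Detailed version of Theorem~\ref{intro-downward}]\label{downward}
If $X$ is downward closed, then the algorithm succeeds on every $F$ with $C\bigl(\Gamma(X)^2/\eps^2+t_0\bigr)\ln(1/\delta)$ samples. Moreover, $\Gamma(X)\le\sqrt{nk}$. If the feasible sets of winners are the subsets of the sets $S_1,\ldots,S_J$, then $\Gamma(X)\le k+\bigl(\sum_j|S_j|\bigr)^{1/2}$.
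\end{theorem}

\begin{proof}
For the first claim, apply Lemmas~\ref{bias} and~\ref{optimism} with $s=t_0+\lceil4\Gamma(X)^2/\eps^2\rceil$, and then Propositions~\ref{grid} and~\ref{sufficient}. For the second, every $x\in X$ has Euclidean norm at most $\sqrt k$, and $\zeta$ has expected Euclidean norm at most $\sqrt n$. For the third, $Y_j=\sum_{i\in S_j}\zeta_i$ has mean at most $k$ and variance at most $|S_j|$, and $\E\max_j(Y_j-\E Y_j)\le(\sum_j\operatorname{Var}Y_j)^{1/2}$.
\end{proof}

For the $\sqrt n$ groups of size $\sqrt n$ from the introduction, this gives $\Gamma(X)\le2\sqrt n$.

\appendix

\section{Proofs Omitted from the Main Text}\label{proofs}

\subsection{Proofs for Section~\ref{model}}

\begin{proof}[Proof of Theorem~\ref{myerson}]
The function $\pi_G$ is convex with slopes in $[-1,0]$. It satisfies $\pi_G(1)=0$ and $\pi_G(c)\ge(-c)_+$. Hence the ironed revenue curve $R(q)=\inf_c(\pi_G(c)+cq)$ is concave and continuous on $[0,1]$, with $0\le R(q)\le q$ and $\max_q(R(q)-cq)=\pi_G(c)$. For $U$ uniform on $[0,1]$, the law $\mu_G$ of $z=R'(U)$ therefore has the stated properties.

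Realize $v\sim G$ as a nonincreasing function of $U$. If $I=[p,1]$ or $I=(p,1]$, then
\[
\E[z\mathbf 1\{v\in I\}]=R(G(I))\ge p\,G(I).
\]
Given the other bids, a bidder's allocation is a mixture of such indicators and the zero function, and her payment is the corresponding mixture of posted-price payments. Thus every auction earns at most $\E[x(v)\cdot z]\le\E W(z)$.

If $G$ has finite support containing $0$, then $R$ is the upper concave envelope of $(0,0)$ and the points $(q_G(p),p\,q_G(p))$ for $p\in\supp G$. In this case $z=\phi(v)$ for a step function $\phi$ read off from the envelope. The displayed inequality is an equality for $I=[p,1]$ whenever $p=0$ or $\phi$ jumps at $p$. These are the only prices that the Myersonian auction uses, so it earns exactly $\E W(z)$. This proves (b).

For general $F$ and small $\eta>0$, round each $F_i$ down to multiples of $\eta$ and mix in an atom of weight $\eta$ at $0$. This lowers $\pi_{F_i}(c)$ by at most $\eta(2-c)$ for $c\le1$. The proof of Lemma~\ref{compare}, which concerns only $\E W(z)$, shows that this expectation drops by at most $2nk\eta$. The auction from (b) for the new distribution therefore earns at least $\E W(z)-3nk\eta$ from $F$. Letting $\eta\to0$ proves (a).
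\end{proof}

\subsection{Proofs for Section~\ref{rounding}}

\begin{proof}[Proof of Lemma~\ref{accuracy}]
By the quantile transformation, we may assume that $G$ is uniform. With $s$ samples, Bernstein's inequality gives, for a fixed interval $I$,
\[
\PP\bigl(|\hat G(I)-G(I)|>\gamma G(I)/4+\gamma^2/4\bigr)\le2e^{-s\gamma^3/36}.
\]
Take a union bound over the $O(\gamma^{-4})$ intervals whose endpoints are multiples of $\gamma^2/16$. Approximating an arbitrary interval from inside and from outside by these, we get $|\hat G(I)-G(I)|\le\gamma G(I)/4+\gamma^2/2$ for all $I$, with probability at least $1-\beta$. Substituting $G(I)\le\hat G(I)+|\hat G(I)-G(I)|$ on the right and rearranging proves accuracy.
\end{proof}

\subsection{Proofs for Section~\ref{upper}}

\begin{proof}[Proof of Lemma~\ref{linear}]
Regard $\Psi=\sqrt D$, $\Psi'=\sqrt{D'}$ and $\Psi^i=\sqrt{D_i'\times D_{-i}}$ as Euclidean unit vectors indexed by $\Omega$. Put $Y=\Psi'-\Psi$ and $Y_i=\Psi^i-\Psi$. Write $\sqrt{D_i'}=c_i\sqrt{D_i}+e_i$, where $e_i\perp\sqrt{D_i}$ and $c_i\in[0,1]$. Then
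\[
\sum_i\|Y_i\|_2^2=2\sum_i(1-c_i)=h^2,\qquad\|Y\|_2^2=2-2\prod_ic_i\le h^2,\qquad\sum_i\|e_i\|_2^2=\sum_i(1-c_i^2)\le h^2.
\]
The expression to be bounded is the integral of $r$ against the signed measure
\[
\nu=2\Psi\Bigl(Y-\sum_iY_i\Bigr)+Y^2-\sum_iY_i^2,
\]
where products are pointwise. Its total mass is zero, and $\|\nu\|_1\le2\|Y-\sum_iY_i\|_2+2h^2$.

Expand $Y-\sum_iY_i$ in the mutually orthogonal tensors that have factor $e_i$ for $i\in T$ and factor $\sqrt{D_i}$ for $i\notin T$, where $T$ ranges over the sets of bidders.
\begin{itemize}
\item For $T=\emptyset$, the coefficient is $\prod_ic_i-1+\sum_i(1-c_i)\in[0,h^2/2]$.
\item For $T=\{i\}$, the coefficient is $\prod_{j\ne i}c_j-1$, whose square is at most $h^2/2$. These terms contribute at most $h^4/2$ to the squared norm.
\item The terms with $|T|\ge2$ contribute the probability that at least two of $n$ independent events, with probabilities $1-c_i^2$, occur. This is at most $h^4/2$.
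\end{itemize}
So $\|Y-\sum_iY_i\|_2^2\le5h^4/4$ and $\|\nu\|_1\le5h^2$. As $r$ takes values in $[0,k]$ and $\nu$ has mass zero, the integral is at most $5kh^2/2$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{gaussian}]
Let $\beta=\delta/100$. The Chernoff bound, together with the fact that relative entropy dominates squared Hellinger distance, gives
\[
\PP\Bigl(\bigl|\hat D_i(b)^{1/2}-D_i(b)^{1/2}\bigr|>\xi\Bigr)\le2e^{-s\xi^2}.
\]
So with probability at least $1-\beta$, Lemma~\ref{linear} applies to $\hat D$ with $h^2\le nK\ln(2nK/\beta)/s$. Its linear term is $L(r)/s$. Hence the left-hand side of (a) is at most $3nkK\ln(2nK/\beta)/s$.

For (b), we use the theorem of \citet{KMT}: the counting function $N(q)$ of $s$ uniform samples can be coupled with a Brownian bridge $B$ so that, for absolute constants $C_1,C_2,C_3>0$ and all $\xi>0$,
\[
\PP\Bigl(\sup_{q\in[0,1]}\bigl|N(q)-sq-\sqrt s\,B(q)\bigr|>C_1\ln s+\xi\Bigr)\le C_2e^{-C_3\xi}.
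\]
Apply it independently to each bidder $i$, representing each atom $b$ by an interval of length $D_i(b)$. Let $N_{i,b}$ and $B_{i,b}$ be the increments of $N$ and $B$ over that interval. Since $\E_{D_i}r_i=0$, we have $L(r)=\sum_{i,b}(N_{i,b}-sD_i(b))\,r_i(b)$. For the same reason, the centered Gaussian process $\sum_{i,b}B_{i,b}\,r_i(b)$ has covariance $\langle\cdot,\cdot\rangle$, so we may take it as $Z$. As $|r_i|\le k$, with probability at least $1-\beta$ the left-hand side of (b) is at most $CnkK\ln(ns/\beta)$ for all $r$.

Both claims thus hold if $CnkK\ln(nKs/\beta)/s\le\eps/100$. The left-hand side decreases in $s$ for $s\ge t_0$. By \eqref{parameters}, $K=O(\sqrt{nk/\eps})$, and the value at $s=t_0$ is $O(\eps\ln(C_0)/C_0)$. This is at most $\eps/100$ for a sufficiently large absolute constant $C_0$.
\end{proof}

\end{document}
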